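# Iteration-dependent step matrices for distributed model predictive control, with square-root bounds for the equality-constrained dual

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dual gradient methods for distributed model predictive control (DMPC) can be accelerated by a block-diagonal step matrix that is computed offline. We study how much more is gained when the block-diagonal coefficients change between iterations. The task is exact maximization, in exact arithmetic, over the multipliers of the dynamics of $M$ subsystems of equal state dimension. For almost every (hence dense) dual Hessian, one step matrix needs at least $M/5$ iterations, while the best method with iteration-dependent matrices and two stored vectors needs $\Theta(\sqrt M)$. The constants depend neither on block size nor on conditioning. For every Hessian with invertible coupling blocks on a connected network of bounded degree and diameter $\delta$, $O(\delta\log M+\sqrt M\log^4M)$ iterations suffice if memory is unrestricted. This is worst-case optimal up to logarithmic factors. Used as inner loops, the methods also give an iteration bound under inequality constraints.**

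## I. Introduction

In dual decomposition, every gradient evaluation is an exchange of data between subsystems, so the number of evaluations should be small. On a strictly concave quadratic in $n$ variables, the conjugate gradient method terminates in $n$ iterations. So does the gradient method with varying scalar steps [20], if the steps are the reciprocal eigenvalues. Lower bounds for linear systems, see [4] and its references, usually assume that the matrix is unknown. They do not apply to model predictive control, where the Hessian is known long before the initial state.

Giselsson [8] uses this knowledge to design a block-diagonal step matrix for a distributed accelerated gradient method, and reports a large reduction in iterations. The selection of such matrices is developed in [9], [10], and near-optimal structured preconditioners are computed in [11]. These works use one matrix in all iterations, and their guarantees depend on the conditioning of the data. Node-dependent coefficients are also used in graph filter design [19]. For Laplacian systems on $M$ nodes with diameter $\delta$, approximate solutions are found in $M^{o(1)}(\delta+\sqrt M)$ rounds in [7], without offline design. For general sparse Hessians, collecting the data in one node takes $O(M)$ rounds.

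In this paper we keep the information structure of [8], where each subsystem updates its multipliers from its own block of the dual gradient. We let the coefficient matrices depend on the iteration, and count the iterations needed to maximize exactly over the multipliers of the dynamics.

1) For almost every Hessian, the optimal count with two stored vectors, as in [8], is $\Theta(\sqrt M)$. One step matrix needs $\Omega(M)$ iterations (Theorems 1 and 3).
2) On connected networks of bounded degree, with invertible coupling blocks and unrestricted memory, the worst-case count is $\delta+\sqrt M$ up to logarithmic factors (Theorems 2 and 4).

Several tools are borrowed. Condition 2) of Definition 2 is a form of zero-forcing relaying [18], and Proposition 1 is a baby-step giant-step scheme in the spirit of [15]. Lemma 2 combines block Krylov inversion [6] with differentiation of a determinant formula [1], [12]. Theorem 2 runs nested dissection [14] on Räcke's decomposition [17], [2]. The network in Theorem 4 is adapted from [16], [3].

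## II. Problem setup

We consider the problem in [8]. The plant $x_{t+1}=Ax_t+Bu_t$ consists of $M\ge2$ subsystems, also called nodes. The horizon is $N\ge 2$, and the cost matrices $Q,R\succ0$ are block-diagonal. The constraint sets are products of local polytopes with zero in their interiors. With $x_1,\dots,x_{N-1}$ and the inputs stacked in $\mathbf y$, the problem for the initial state $\bar x$ is

$$V_N(\bar x)=\min\left\{\tfrac12\mathbf y^T\mathbf H\mathbf y\ :\ \mathbf A\mathbf y=\mathbf b\bar x,\ \mathbf C\mathbf y\le\mathbf d\right\}.\tag{1}$$

Here $\mathbf H\succ0$ and $\mathbf C$ are block-diagonal, $\mathbf d>0$, and $\mathbf A$ has full row rank. The dual function is

$$D_N(\bar x,\lambda,\mu)=-\tfrac12\|\mathbf A^T\lambda+\mathbf C^T\mu\|_{\mathbf H^{-1}}^2-\lambda^T\mathbf b\bar x-\mu^T\mathbf d .$$

For fixed $\mu$ it equals, up to a constant,

$$f(\lambda)=g^T\lambda-\tfrac12\lambda^T\Phi\lambda,\tag{2}$$

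where $\Phi=\mathbf A\mathbf H^{-1}\mathbf A^T\succ0$ and $g=-\mathbf b\bar x-\mathbf A\mathbf H^{-1}\mathbf C^T\mu$. We call $\Phi$ the dual Hessian. It is known offline, while $g$ is not.

*Remark 1:* Every $\Phi\succ0$ occurs in (2). Take $N=2$, $A=R=I$, $Q=\tau^{-1}I$ and $BB^T=\Phi-\tau I$ for a small $\tau>0$. Then $g=\bar x$ when $\mu=0$, and $\mu=0$ is optimal for all small $\bar x$.

### A. Assumptions and definitions

We assume that the subsystems have equal state dimension. Thus $\lambda$ has $M$ blocks of a common size $p$, and we put $n=Mp$. Arithmetic is exact.

*Definition 1:* A *step matrix method with memory $q$* stores vectors $\xi_1,\dots,\xi_q\in\mathbb R^n$, initially zero, and iterates for $k\ge0$

$$\bar\lambda^k=\sum_{b=1}^qE_b^k\xi_b^k,\qquad \xi_a^{k+1}=\sum_{b=1}^q\Gamma_{ab}^k\xi_b^k+S_a^k\nabla f(\bar\lambda^k).\tag{3}$$

All coefficient matrices are block-diagonal. They may depend on $\Phi$ but not on $g$. The output is $\lambda^k=\xi_1^k$. The method *terminates in $k$ iterations* if $\lambda^k=\lambda^*:=\Phi^{-1}g$ for every $g$.

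The method has *one step matrix* if all $E_b^k$ and $\Gamma_{ab}^k$ are multiples of $I$, and all $S_a^k$ are multiples of one block-diagonal $L^{-1}\succ0$. Its output then has the form

$$\lambda^k=\sum_{j=0}^{k-1}c_j(L^{-1}\Phi)^jL^{-1}g.\tag{4}$$

The cold-started $\lambda$-update in [8, Algorithm 1] has one step matrix and memory two, with $\xi_1^k=\lambda^k$ and $\xi_2^k=\lambda^{k-1}$.

The *graph of $\Phi$* joins nodes $i\ne j$ if the coupling block $\Phi_{ij}$ is nonzero.

### B. Notation

For sets of nodes $X$ and $Y$, the corresponding submatrix of $\Phi$ is $\Phi_{XY}$. We write $\|x\|_L^2=x^TLx$. "Almost every" refers to Lebesgue measure.

## III. Distributed algorithms

### A. Dense coupling

With dense coupling, each block of the gradient mixes contributions from all nodes. The following conditions let us separate them.

*Definition 2:* Let $r\ge1$. The matrix $\Phi$ is *$r$-nondegenerate* if the following hold.

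1) $\Phi_{XY}$ is invertible for all disjoint sets $X,Y$ of $r$ nodes.
2) Let $X,Y,Z$ be pairwise disjoint, with $|X|,|Y|\le r$ and $|Z|=r^2$. Then every matrix of the size of $\Phi_{YX}$ equals $\Phi_{YZ}\Lambda\Phi_{ZX}$ for some block-diagonal $\Lambda$.
3) Let $|J|\ge r$ and $F=\Phi_{JJ}$, and let $U$ be the first $rp$ columns of the identity of order $|J|p$. Then the first $|J|p$ columns of $[U,FU,F^2U,\dots]$ are linearly independent.

*Lemma 1:* For each $r$, almost every $\Phi\succ0$ is $r$-nondegenerate. If $N$ is odd, or if each subsystem has at least as many inputs as states, then the dual Hessian is $r$-nondegenerate for almost every choice of $A,B,Q,R$.

*Proof.* Each of the finitely many conditions says that a matrix, polynomial in $\Phi$, has full rank. It is therefore enough to find one symmetric example for each. We use $W\otimes\Omega$, where $\Omega$ is any invertible symmetric $p\times p$ matrix and $W$ is an adjacency matrix.

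For 1), let $W$ match $X$ to $Y$. For 2), join each pair $(i,j)\in Y\times X$ to its own node $z\in Z$. Block $(i,j)$ of the product is then $\Omega\Lambda_z\Omega$. For 3), join the $i$th node of $J$ to the $(i+r)$th. The selected columns then form a block triangular matrix with powers of $\Omega$ on the diagonal.

For the second claim, $\Phi$ is rational in the problem data, so one plant per condition suffices. The conditions are open, and are unchanged by $\Phi\mapsto(\Phi-cI)/\epsilon$. Take $Q=I$ and $R=I$.

If $N$ is odd, take $B=0$ and $A=-\epsilon W\otimes I$. As $\epsilon\to0$, the matrix $(\Phi-I)/\epsilon$ tends to $W\otimes W'\otimes I$, where $W'$ is the adjacency matrix of a path on $N-1$ vertices. It is invertible because $N-1$ is even. In the other case, take $A=0$ and $BB^T=(I+\epsilon W)\otimes I$, which gives $(\Phi-2I)/\epsilon=W\otimes I$. □

With unrestricted memory, a square-root bound with a small constant follows quickly.

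*Proposition 1:* Let $M\ge3$ and $r=\lfloor\sqrt{M+1}\rfloor-1$. For almost every $\Phi\succ0$, some step matrix method terminates in $2\lceil M/r\rceil+1=2\sqrt M+O(1)$ iterations.

*Proof.* Split the nodes into $\lceil M/r\rceil$ groups of at most $r$ nodes, with coordinate projections $\Pi_a$. We claim that there are block-diagonal $\Lambda_{ab}$ with

$$\Phi^{-1}=\sum_a\Pi_a\Phi\Big(\sum_b\Lambda_{ab}\Phi\Pi_b\Big).\tag{5}$$

Since $r^2+2r\le M$, condition 2) supplies $\Lambda_{ab}$ for $a\ne b$.

For $a=b$, let $X$ be the group and $Z$ a disjoint set of $r^2$ nodes. We need $\Lambda\mapsto\Phi_{XZ}\Lambda\Phi_{ZX}$ to map the symmetric block-diagonal matrices onto the symmetric matrices. Again one example suffices. Give each pair $i<j$ in $X$ two nodes of $Z$, coupled to $(i,j)$ by the blocks $(I,I)$ and $(I,\Sigma)$, where $\Sigma=\operatorname{diag}(1,\dots,p)$. Block $(i,j)$ of the product is $\Lambda'+\Lambda''\Sigma$. The symmetric matrix $\Lambda''$ can produce any skew part, and $\Lambda'$ then produces any symmetric part. One more node of $Z$ for each $i\in X$, coupled to $i$ alone, sets the diagonal blocks. At most $r^2$ nodes are used.

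The first iteration gives $g=\nabla f(0)$, and each later one gives a product $\Phi v=g-\nabla f(v)$. Applying (5) to $g$ takes two products per group. □

This method uses memory of order $\sqrt M$ and of order $n^2$ coefficients. A method with memory two has only $O(n^2/\sqrt M)$ coefficients in $O(\sqrt M)$ iterations, so it cannot apply an arbitrary matrix. We use the following structure of the inverse instead.

*Lemma 2:* Let $F\succ0$ and $U$ satisfy condition 3), and let $m=\lceil|J|/r\rceil$. There are $rp\times rp$ matrices $G_l$, with $G_l=0$ for $l>2m-2$, such that

$$F^{-1}=\sum_{i,j\ge0}F^iU\,G_{i+j}\,U^TF^j.\tag{6}$$

*Proof.* For $\tilde F$ near $F$, not necessarily symmetric, let $\mathcal K(\tilde F)$ be the first $|J|p$ columns of $[U,\dots,\tilde F^{m-1}U]$, and let $\mathcal O(\tilde F)=\mathcal K(\tilde F^T)^T$. Both are invertible, so

$$\det\tilde F=\det(\mathcal O\tilde F\mathcal K)/\det(\mathcal O\mathcal K).$$

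The entries of $\mathcal O\tilde F\mathcal K$ and $\mathcal O\mathcal K$ are entries of $U^T\tilde F^lU$ with $0\le l\le2m-1$. Hence $\log\det\tilde F$ is a smooth function of the matrices $U^T\tilde F^{l+1}U$, $0\le l\le 2m-2$. Let $G_l^T$ be its partial gradients at $\tilde F=F$. Differentiation in an arbitrary direction $X$ gives

$$\operatorname{tr}(F^{-1}X)=\sum_{l=0}^{2m-2}\ \sum_{i+j=l}\operatorname{tr}\big(G_lU^TF^jXF^iU\big),$$

which is (6). □

*Theorem 1:* Let $M\ge12$ and $r=\lfloor\sqrt{M/12}\rfloor$, and suppose that $\Phi\succ0$ is $r$-nondegenerate. Then a step matrix method with memory two terminates in at most $c\sqrt M$ iterations, where $c$ is an absolute constant.

*Proof.* Let $\xi=(\xi_1,\xi_2)$, and let $\Gamma,S,S',E$ be linear maps that act node by node. We call the update

$$\xi\leftarrow\Gamma\xi+S\Phi E\xi+S'g$$

an *instruction*. It takes two iterations of (3), namely $\xi\leftarrow\Gamma\xi-S\nabla f(E\xi)$ followed by $\xi\leftarrow\xi+(S+S')\nabla f(0)$.

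Each node has two *cells* of $p$ numbers. A *word* consists of $r$ cells in distinct nodes, and we denote it by its set of nodes. Let $X$ and $Y$ be words and let $Z$ be $r^2$ spare cells, all in distinct nodes. If $X$ holds $x$, then for any matrix $K$ two instructions write or add $Kx$ to $Y$. Indeed, choose $\Lambda$ with $K=\Phi_{YZ}\Lambda\Phi_{ZX}$, write $\Lambda\Phi_{ZX}x$ to $Z$, and then apply $\Phi_{YZ}$. We call this a *transfer*.

Let $J_1$ be the first $\lfloor M/2\rfloor$ nodes and $J_2$ the others. The method has two stages. Stage $s$ accumulates $\lambda^*_{J_s}$ in the cells of $\xi_1$ on $J_s$, which are first cleared. The stages use the following data.

| Stage | $J$ | Right-hand side $\tilde g$ | Work vector $v$ | Scratch cells |
|---|---|---|---|---|
| 1 | all nodes | $g$ | $\xi_2$ | $\xi_1$ on $J_2$ |
| 2 | $J_2$ | $g_{J_2}-\Phi_{J_2J_1}\lambda^*_{J_1}$ | $\xi_2$ on $J_2$ | $\xi_2$ on $J_1$ |

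With $F=\Phi_{JJ}$, the required vector $\lambda^*_{J_s}$ is the part of $F^{-1}\tilde g$ on $J_s$. Each of $v\leftarrow\tilde g$ and $v\leftarrow Fv$ is one instruction. The first $r$ cells of $v$ form a word that holds $U^Tv$. It lies in $J_s$, and so shares no node with the scratch cells.

Since $3r^2+2r\le\lfloor M/2\rfloor$, the scratch cells have room for the spare cells $Z$ and for disjoint words $X_0,\dots,X_{r-1}$, $Y_0,\dots,Y_{r-1}$, $X_*$ and $Y_*$.

Let $i_0$ and $j_0$ range over the multiples of $r$ in $[0,2m-2]$. Since $m=O(r)$, there are $O(1)$ such pairs. By (6), $F^{-1}\tilde g$ is the sum over these pairs of

$$F^{i_0}\sum_{i=0}^{r-1}F^iUw_i,\qquad w_i=\sum_{j=0}^{r-1}G_{i_0+j_0+i+j}\,z_j,\qquad z_j=U^TF^{j_0+j}\tilde g.\tag{7}$$

It remains to compute one term (7) in $O(\sqrt M)$ instructions. Offline, solve the Vandermonde system

$$\sum_{a=1}^{2r-1}a^lK_a=G_{i_0+j_0+l},\qquad l=0,\dots,2r-2,$$

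for matrices $K_a$. Then

$$w_i=\sum_{a=1}^{2r-1}a^iK_a\sum_{j=0}^{r-1}a^jz_j.\tag{8}$$

Online, proceed as follows.

1) Set $v\leftarrow\tilde g$ and multiply repeatedly by $F$. When $v=F^{j_0+j}\tilde g$ with $0\le j<r$, transfer $\Phi_{X_*X_j}^{-1}z_j$ to $X_j$.
2) Clear all $Y_i$. For $a=1,\dots,2r-1$, do the following.
   - Apply $\Phi$ to the vector that equals $a^j$ times the content of $X_j$ on each $X_j$, and is zero elsewhere. Store the part on $X_*$, which is $\sum_ja^jz_j$.
   - Transfer $K_a$ times the content of $X_*$ to $Y_*$.
   - Apply $\Phi$ to the content of $Y_*$, padded with zeros. For all $i$ at once, add $a^i$ times the part on $Y_i$ to $Y_i$.
3) By (8), $Y_i$ now holds $\Phi_{Y_iY_*}w_i$. Set $v\leftarrow0$. For $i=r-1,\dots,0$, set $v\leftarrow Fv$ and add $Uw_i$ by a transfer with the matrix $\Phi_{Y_iY_*}^{-1}$.
4) Multiply by $F$ another $i_0$ times. Now $v$ equals the term (7). Add its part on $J_s$ to $\xi_1$.

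These steps take $O(m+r)=O(\sqrt M)$ instructions. □

*Remark 2:* By Lemma 1, the theorem applies to almost every plant with $M\ge12$ and an odd horizon, and the count does not grow with the horizon. The constant $c$ given by the proof is large. Note also that with dense coupling, each gradient evaluation involves all pairs of subsystems.

### B. Sparse coupling

On a network of bounded degree, a gradient evaluation moves only $O(p)$ numbers per node. We use two published results.

*Decomposition* ([17], in the form of [2]). Every connected graph on $M$ nodes has partitions $\mathcal P_0,\dots,\mathcal P_h$ with $h=O(\log M)$ and the following properties. Each refines the previous one, $\mathcal P_0$ is trivial, and $\mathcal P_h$ consists of singletons. For $l<h$, let $\omega_i$ be the number of edges at node $i$ that leave its set in $\mathcal P_{l+1}$. Then, for each $X\in\mathcal P_l$, the demands $\omega_i\omega_j/\sum_{t\in X}\omega_t$ between all $i,j\in X$ can be routed fractionally inside $X$ with load $O(\log^3M)$ on every edge.

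*Scheduling* [13]. Suppose that messages have prescribed simple paths of length at most $\ell$, and that at most $\ell'$ paths use any edge. Then they can be delivered in $O(\ell+\ell')$ rounds, with one message per edge and round.

*Theorem 2:* Suppose that the graph of $\Phi\succ0$ is connected, with maximum degree $\Delta$ and diameter $\delta$, and that every nonzero coupling block is invertible. Then a step matrix method with unrestricted memory terminates in

$$O(\delta\log M+\sqrt M\log^4M)$$

iterations, where the constant depends only on $\Delta$.

*Proof.* We first simulate message passing. Color the nodes with $\Delta^2+1$ colors so that nodes within distance two differ. Let $\bar\lambda$ be supported on one color class. A neighbor $i$ of a node $j$ in that class then sees the gradient block $g_i-\Phi_{ij}\bar\lambda_j$. It knows $g_i$ from the first iteration, so it recovers $\bar\lambda_j$. Hence $\Delta(\Delta^2+1)$ iterations simulate a *round*, in which every node sends $p$ numbers to each neighbor.

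Next we factor $\Phi^{-1}$. Let $W_l$ be the set of nodes with a neighbor in another set of $\mathcal P_l$. Then $\emptyset=W_0\subseteq\dots\subseteq W_h$, and $W_h$ contains all nodes. Perform block Gaussian elimination of $W_{l+1}\setminus W_l$ for $l=h-1,\dots,0$, followed by back substitution.

In the Schur complement on $W_{l+1}$, a node $i\in W_{l+1}\setminus W_l$ is coupled to $j$ only if some path from $i$ to $j$ has its interior outside $W_{l+1}$. Every node of that path before $j$ is outside $W_l$, so the path stays in one set of $\mathcal P_l$. Thus the solution takes $2h$ steps. Each step applies, for one $l$, a known matrix to the data on each set $W=X\cap W_{l+1}$ with $X\in\mathcal P_l$. We show that one step takes $O(\delta+\sqrt M\log^3M)$ rounds.

On $W$ we have $1\le\omega_i\le\Delta$, and $\omega_i=0$ on $X\setminus W$. Each node of $W$ can therefore spread one unit of flow evenly over $W$, inside $X$, with all edge loads at most $\gamma=c_\Delta\log^3M$. Call a path *long* if it has more than $\gamma\sqrt M$ edges. Call a node of $W$ *remote* if more than a quarter of its flow uses long paths. The loads on all edges sum to at most $\gamma\Delta M/2$. So there are at most $2\Delta\sqrt M$ remote nodes in all the sets together.

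We broadcast the inputs of the remote nodes along a breadth-first spanning tree. The output of each remote node is a sum of locally computable terms, which we accumulate and distribute along the same tree. With pipelining, this takes $O(\delta+\sqrt M)$ rounds.

It remains to apply the submatrix on the $b$ nonremote nodes of each $W$. Split them into $t=\lfloor\sqrt b\rfloor$ groups of size $O(\sqrt b)$, and assign the $t^2$ ordered pairs of groups to distinct nonremote nodes of $W$. Such a node receives the inputs of one group, multiplies by the corresponding submatrix, and sends the partial outputs to the other group. Every node is an endpoint of $O(\sqrt M)$ messages.

To route a message between $i$ and $j$, choose $z\in W$ uniformly. Draw paths from $i$ to $z$ and from $j$ to $z$ according to the flows, and condition the whole draw on neither path being long. This event has probability at least $1/2$. The expected number of messages on any edge is therefore $O(\gamma\sqrt M)$. With independent draws, the Chernoff bound gives an outcome in which all edges meet this bound. We fix it offline and remove cycles. The paths have length at most $2\gamma\sqrt M$, so the scheduling result delivers first the inputs and then the partial outputs in $O(\gamma\sqrt M)$ rounds. □

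*Remark 3:* Invertibility of the coupling blocks is automatic for $p=1$, and is used only to simulate rounds. If neighbors exchange $p$ numbers directly, the same bound on rounds holds without it.

## IV. Lower bounds

The coefficients of a method are chosen with full knowledge of $\Phi$, and the gradients also depend on $\Phi$. Comparing the number of coefficients with the number of entries of $\Phi^{-1}$ therefore gives no valid bound, as Theorem 1 shows. The following lemma gives a valid count.

*Lemma 3:* Let $\theta$ be a $C^1$ map from a nonempty open set of positive definite $n\times n$ matrices to $\mathbb R^s$. Suppose that a fixed procedure generates $v_1,\dots,v_k$, where $v_j$ is a function of $\theta(\Phi)$, $g$ and $\Phi v_1,\dots,\Phi v_{j-1}$. If $\Phi v_k=g$ for all $g$ and all $\Phi$ in the set, then

$$n^2\le k(2s+n).\tag{9}$$

*Proof.* A $C^1$ map from a nonempty manifold to an affine space of dimension $e$ is constant on some nonempty submanifold of codimension at most $e$. This is the constant rank theorem at a point of maximal rank.

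We maintain a nonempty manifold $\mathcal F$ of matrices and a subspace $V\subseteq\mathbb R^n$, such that $\theta(\Phi)$ and the restriction of $\Phi$ to $V$ are constant on $\mathcal F$. Initially $V=\{0\}$ and $\dim\mathcal F\ge n(n+1)/2-s$.

For $v\notin V$, symmetry fixes the inner products of $\Phi v$ with $V$. So $v$ can be added to $V$ at a cost of at most $n-\dim V$ dimensions of $\mathcal F$. Over $n$ additions these nominal costs sum to $n(n+1)/2$. We show that some additions are cheaper.

Suppose that $V\ne\mathbb R^n$. Choose $g$ outside the fixed subspace $\Phi V$ and run the procedure. Once $v_1,\dots,v_{j-1}\in V$, the vector $v_j$ is constant on $\mathcal F$. If $v_j\in V$, continue. Otherwise there are two cases.

1) Some $\Phi\in\mathcal F$ has $g\notin\Phi(V+\mathbb Rv_j)$. Restrict $\mathcal F$ to the open subset where this holds, add $v_j$, and continue. We still have $g\notin\Phi V$.
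2) Every $\Phi\in\mathcal F$ has $g\in\Phi(V+\mathbb Rv_j)$. Then $\Phi v_j$ lies in the fixed space $\Phi V+\mathbb Rg$ of dimension $\dim V+1$. Its inner products with $V$ impose $\dim V$ independent conditions, because $\Phi\succ0$. Add $v_j$ at a cost of at most one, and end the run.

Since $\Phi v_k=g$, the second case occurs for some $j\le k$. After run number $a$ we thus have $\dim V\le ak$, and its last addition has saved at least $n-ak$ dimensions.

Make $\lfloor n/k\rfloor$ runs and then complete $V$ to $\mathbb R^n$. Now $\mathcal F$ is a point, so the savings total at most $s$. With $\rho$ the remainder of $n$ modulo $k$,

$$s\ge\sum_{a=1}^{\lfloor n/k\rfloor}(n-ak)=\frac{n^2}{2k}-\frac n2+\frac{\rho(k-\rho)}{2k},$$

which implies (9). □

*Theorem 3:* For almost every $\Phi\succ0$, every step matrix method that terminates in $k$ iterations satisfies

1) $k\ge M/5$ if it has one step matrix;
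2) $k\ge\sqrt{M/2}\,/(q+1)$ if it has memory $q$;
3) $k\ge M^{1/3}-1$ regardless of memory.

*Proof.* Fix $k$ and one of the classes. We describe its methods by $s$ real parameters, as specified below. The set of $\Phi$ for which some parameter value gives termination is semialgebraic. If it has positive measure, semialgebraic choice and $C^1$ cell decomposition [5] give a $C^1$ selection $\theta(\Phi)$ on an open subset. Lemma 3 then applies. The first gradient is $g$, the other $k-1$ gradients are products with $\Phi$, and $v_k$ is the output. So the set is null whenever (9) fails, and there are countably many such sets.

In case 1), the output (4) is determined by $L^{-1}$ and the $c_j$, so $s\le Mp^2+k$. For $k\le M$, (9) gives $M^2p^2\le5kMp^2$.

In case 2), $s=k(q^2+2q)Mp^2$, and (9) gives $M\le2(q+1)^2k^2$.

In case 3), each of $\bar\lambda^1,\dots,\bar\lambda^{k-1},\lambda^k$ is a combination of the preceding gradients with block-diagonal coefficients. So $s=k(k+1)Mp^2/2$, and (9) gives $M\le(k+1)^3$. □

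By Lemma 1 and Theorems 1 and 3, the optimal count is $\Theta(\sqrt M)$ for almost every Hessian and every fixed memory $q\ge2$.

We turn to sparse networks. The block $\lambda_i^k$ depends only on those $g_j$ within distance $k-1$ of node $i$. If $\mathcal L$ is the Laplacian of a connected graph, then all entries of $(I+\mathcal L)^{-1}$ are positive. For $\Phi=(I+\mathcal L)\otimes I_p$, termination therefore needs more than $\delta$ iterations. The square-root term in Theorem 2 is also needed, up to logarithms, even for very low accuracy.

*Theorem 4:* Let $M=2^{h+1}-1$ with $h\ge4$, let $p\ge1$, and let $\epsilon_v\in(0,1)$. There is a $\Phi$ that satisfies the assumptions of Theorem 2 with $\Delta=3$ and $\delta\le2\log_2M$, and has the following property. For every step matrix method and every $k\le\sqrt{M/(8\log_2M)}$, some $g$ gives

$$f(\lambda^*)-f(\lambda^k)>\epsilon_vf(\lambda^*).$$

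*Proof.* Let $\ell$ be the largest power of two with $\ell^2h\le2^h$, and put $b=2^h/\ell$. Then $k\le\ell-1$ and $b\ge\ell h$.

Take a complete binary tree of height $h$. Divide its leaves, from left to right, into $\ell$ columns of $b$ leaves. Join the $i$th leaves of consecutive columns, which creates $b$ disjoint paths. Let

$$\Phi=\big(\mathcal L_{\rm paths}+\tau\mathcal L_{\rm tree}+\tau I\big)\otimes I_p,\qquad\tau=\frac{1-\epsilon_v}{2\ell^2},$$

where $\mathcal L_{\rm paths}$ and $\mathcal L_{\rm tree}$ are the Laplacians of the two edge sets. Consider the $bp$-dimensional space of vectors $g$ supported on the first column.

Let $Z_t$ be the set of nodes whose descendant leaves all lie in columns beyond $t$, where a leaf counts as its own descendant. We claim that, for $1\le t\le k$, the first $t$ gradients vanish on $Z_t$ for all $g$ in a subspace of codimension at most $(t-1)hp$.

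This holds for $t=1$. If it holds for $t$, then $\bar\lambda^t$ vanishes on $Z_t$. The set $Z_{t+1}\subseteq Z_t$ is a union of at most $h$ maximal subtrees. Its only possible neighbors outside $Z_t$ are the parents of their roots. Requiring $\bar\lambda^t$ to vanish at these parents imposes at most $hp$ linear conditions on $g$, and makes the next gradient vanish on $Z_{t+1}$. This proves the claim.

Since $kh<b$, some $g\ne0$ gives $\lambda^k=0$ on the last column. If $z$ is the part of $\lambda^k$ on the first column, the Cauchy–Schwarz inequality along each path gives

$$f(\lambda^k)\le\|g\|\|z\|-\frac{\|z\|^2}{2(\ell-1)}<\frac\ell2\|g\|^2.$$

Let $v$ extend $g$ constantly along the paths, with zeros on the inner tree nodes. Then $g^Tv=\|g\|^2$ and $v^T\Phi v=2\tau\ell\|g\|^2$. Maximizing over multiples of $v$ gives $f(\lambda^*)\ge\|g\|^2/(4\tau\ell)$. Hence $f(\lambda^k)<2\tau\ell^2f(\lambda^*)=(1-\epsilon_v)f(\lambda^*)$. □

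This Hessian comes from a sparse plant. In Remark 1, let $B$ be the weighted incidence matrix of the graph, tensored with $I_p$, and assign the inputs of each edge to one of its endpoints.

## V. Iteration bounds

We now include the inequality constraints. As in [8], let $\mathbb X_N$ be the set of feasible initial states, $P=\mathbf b^T\Phi^{-1}\mathbf b$ and $d_{\min}=\min_i[\mathbf d]_i$. Let $\kappa\ge1$ satisfy

$$\tfrac12\bar x^TP\bar x\le V_N(\bar x)\le\tfrac\kappa2\bar x^TP\bar x\qquad\text{for all }\bar x\in\mathbb X_N.$$

Fix a positive definite block-diagonal $L_\mu\succeq\mathbf C\mathbf H^{-1}\mathbf C^T$. It can be chosen locally.

*Theorem 5:* Suppose that some step matrix method for $\Phi$ terminates in $k_*$ iterations. Let $\bar x\in\beta\mathbb X_N$ with $\beta\in(0,1)$, and let $\epsilon_v>0$. Then multipliers $\lambda$ and $\mu\ge0$ with $D_N(\bar x,\lambda,\mu)\ge(1-\epsilon_v)V_N(\bar x)$ can be found with local computations and at most

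$$(k_*+1)\left(2+\frac{(\kappa-1)\sqrt{\|L_\mu\|\,\bar x^TP\bar x}}{(1-\beta)\,d_{\min}\sqrt{\epsilon_v}}\right)\tag{10}$$

dual gradient evaluations.

*Proof.* The function $\hat D(\mu)=\max_\lambda D_N(\bar x,\lambda,\mu)$ is a concave quadratic. Its negative Hessian is a Schur complement bounded by $\mathbf C\mathbf H^{-1}\mathbf C^T\preceq L_\mu$. Its gradient is $\nabla_\mu D_N$ at the maximizing $\lambda$, and costs $k_*+1$ evaluations.

Apply the accelerated method of [21], in the form used in [8], to $\hat D$ over $\mu\ge0$, with step matrix $L_\mu^{-1}$ and $\mu^0=0$. Its projections are local. After $j\ge1$ steps its error is at most $2\|\mu^*\|_{L_\mu}^2/(j+1)^2$. One more inner solve gives the matching $\lambda$, so at most $(k_*+1)(j+1)$ evaluations are used.

We bound $\mu^*$ by the usual Slater argument. Let $\hat{\mathbf y}$ be $\beta$ times the solution of (1) for the initial state $\bar x/\beta$. It satisfies $\mathbf A\hat{\mathbf y}=\mathbf b\bar x$ and $\mathbf C\hat{\mathbf y}\le\beta\mathbf d$, and its cost is at most $\frac\kappa2\bar x^TP\bar x$. Evaluating the Lagrangian at $\hat{\mathbf y}$ gives

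$$\tfrac12\bar x^TP\bar x\le V_N(\bar x)\le\tfrac\kappa2\bar x^TP\bar x-(1-\beta)\mathbf d^T\mu^*.$$

Hence $\|\mu^*\|\le(\kappa-1)\bar x^TP\bar x/(2(1-\beta)d_{\min})$. The error is at most $\frac{\epsilon_v}2\bar x^TP\bar x\le\epsilon_vV_N(\bar x)$ once $j+1$ is at least the fraction in (10). □

The bound in [8, Theorem 3] also contains $\Phi^{-1}\mathbf A\mathbf H^{-1}\mathbf C^T$, $\Phi^{-1}\mathbf b$ and a constant $\zeta$ that measures the fit of the step matrix. Under the assumptions of Theorem 1 or 2, (10) replaces these by a factor that depends only on $M$ and, in the sparse case, on $\delta$ and $\Delta$. We do not claim that (10) is smaller on every instance.

## VI. Example

We show that one step matrix can also be far from optimal on a sparse network. Take the nodes $(j,x)$, where $0\le j\le h$ and $x$ is a multiple of $2^j$ in $[0,2^h)$. Join $(j,x)$ to $(j,x+2^j)$ and to $(j+1,x)$ whenever these nodes exist. Then $M=2^{h+1}-1$, $\Delta\le4$ and $\delta\le4h$. Let $\Phi\succ0$ be any matrix with this graph and invertible coupling blocks, and let $L\succ0$ be block-diagonal.

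Suppose that $(\Phi-\sigma L)v=0$ and that $v$ vanishes on the $h+1$ nodes with $x=0$. For $x>0$, the equation at $(j,x-2^j)$ involves only $(j,x)$ and nodes at positions less than $x$. By induction on $x$, we get $v=0$. Every eigenvalue of the diagonalizable matrix $L^{-1}\Phi$ therefore has multiplicity at most $(h+1)p$, so there are at least $M/(h+1)$ distinct eigenvalues.

By (4), termination requires a polynomial of degree at most $k$ that equals one at zero and vanishes at all these eigenvalues. A method with one step matrix thus needs at least $M/\log_2(M+1)$ iterations to terminate, whatever $L$, step sizes and momentum coefficients it uses. Theorem 2 gives termination in $O(\sqrt M\log^4M)$ iterations for the same $\Phi$.

## VII. Conclusions and future work

For exact solution of the equality-constrained dual, iteration-dependent block-diagonal matrices with memory two reduce the iteration count from $\Omega(M)$ to $\Theta(\sqrt M)$ for almost every Hessian. On connected networks of bounded degree with invertible coupling blocks, and with unrestricted memory, the worst-case count is $\delta+\sqrt M$ up to logarithmic factors.

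Three questions remain open. For dense Hessians and unrestricted memory, our bounds leave a gap between $M^{1/3}$ and $\sqrt M$. Theorem 3 concerns exact termination and does not exclude faster approximate solution. Finally, the constructions may need very large coefficients, and we have not analyzed them in finite precision.
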